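# Inverting Evolution Without Knowing the Distance Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance methods build an evolutionary tree in two steps. They convert the observed differences between sequences into elapsed times, and they fit a tree to those times. The conversion is derived from a stochastic model of evolution, and a wrong conversion can give a wrong tree however long the sequences are. When sites differ from one another and interact under natural selection, the right conversion is not known.

We show that on a large tree the Hamming distances determine their own conversion. We give a single polynomial-time algorithm that reads only these distances and recovers the topology and branch lengths of an $n$-leaf tree from polynomially many sites. It works under every stationary reversible substitution process with bounded rates and bounded total interaction. The process is unknown. Every site may have its own rate matrix and hidden states, and the interactions may be of any order and range. We assume neither weak interactions nor short branches.

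The result holds for all topologies, all internal branch lengths in any fixed interval $[f,g]$ with $f>0$, and all but a vanishing fraction of the pendant branch lengths. We show that exceptional lengths exist. Even on those, the algorithm with high probability either gives the right topology or declines to answer.

# 1 Introduction

A *phylogeny* is a tree whose leaves are present-day species and whose edge lengths measure evolutionary time. It must be inferred from aligned sequences, one for each species. The simplest summary of an alignment is the matrix of Hamming distances, and it leads to the following informal problem.

**Input:** A matrix $M$, where $M(a,b)$ is the fraction of sites at which species $a$ and $b$ differ.

**Output:** The phylogeny that produced $M$.

A site can mutate more than once, so $M$ is not additive along the tree. Farach and Kannan [6] treated the Cavender-Farris model, in which $-\ln(1-2M)$ is additive in the limit. They applied this correction, fitted a tree in the $L_\infty$ norm, and proved a polynomial rate of convergence. They pointed out that the map between time and observed change is the only part of their algorithm that must be altered for four-state data. They also noted that independent, identically distributed sites are biologically doubtful.

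These two remarks suggest a question. If a model matters only through one function of one variable, can that function be learned from the matrix it is meant to correct? If it can, we need no description of the sites or of how they interact. We answer the question affirmatively.

## 1.1 A General Model of Evolution

Fix constants $0<f\le 1\le g$ and $\Lambda\ge1$. The tree $T$ has $n$ leaves, internal vertices of degree three, and edge lengths $t_e\in[f,g]$. We write $t(u,v)$ for path length. An edge is *pendant* if it meets a leaf and *internal* otherwise.

A *genome* is a vector $x=(x_1,\dots,x_k)$, where site $i$ has a finite set of states. Each state shows a *letter*, and only letters are observed. Several states may show the same letter. Site $i$ changes to state $s$ at rate $q_i(x,s)$, which may depend on the whole genome, and $q_i(x,x_i)=0$. Let $r(x)$ be the total rate of changes that alter a letter, divided by $k$. We call the process *admissible* if the following hold.

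* **(A1)** It is reversible with respect to a distribution $\pi$.
* **(A2)** There are numbers $\Lambda_i$ with $\sum_s q_i(x,s)\le\Lambda_i$ for all $x$, and $\frac1k\sum_i\Lambda_i^2\le\Lambda^2$.
* **(A3)** If $x$ and $y$ differ only at site $j$, then $\sum_{i\ne j}\sum_s|q_i(x,s)-q_i(y,s)|\le\Lambda$.
* **(A4)** $r(x)\ge1/\Lambda$ with probability at least $1-1/n$ under $\pi$.

A genome $X_o$ is drawn from $\pi$ at a vertex $o$, and the process runs independently along each edge leading away from $o$. Let $H(x,y)$ be the fraction of sites at which $x$ and $y$ show different letters. We observe $M(a,b)=H(X_a,X_b)$ for all leaves $a,b$. There is just one genome per species.

Admissible processes include the general time-reversible model with site-specific rates of bounded mean square, invariable sites, site-specific rate matrices, and covarion models. They include the reversible context-dependent models of [8]. They also include mutation-selection models such as [13], whenever the fitness effects of single changes and the total coupling of each site to all others are bounded. The bounds may be any constants, so the process may mix exponentially slowly and have many phases.

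**Problem:** Inverting an unknown process.

**Input:** The constants $f,g,\Lambda$, and the matrix $M$ generated by an unknown admissible process on an unknown tree $T$.

**Output:** The topology of $T$, and its edge lengths in substitutions per site.

Our main result, Theorem 2, solves this problem in polynomial time when $k\ge n^C$ and $T$ is *generic*. Genericity is a property of the tree alone, so the process may be chosen after the tree. Any tree becomes generic with high probability if its pendant lengths are independently perturbed, uniformly over intervals of length $1/\log n$. For independent sites, which need not be identically distributed, $\mathrm{polylog}(n)$ sites suffice on typical topologies.

Earlier guarantees need much more knowledge of the process. For a known model with i.i.d. sites, Erdős, Steel, Székely and Warnow [4] recovered the topology from polynomially many sites, and from polylogarithmically many on typical trees. Unknown rates across sites can make trees indistinguishable [15]. Steel [14] showed that even one unknown gamma parameter can defeat pairwise comparisons. Identifiability is known for several parametric families [1, 2, 16].

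The closest result is that of Mossel and Roch [10]. They reconstruct large trees from polynomially many independent sites that share one rate matrix up to unknown scalar rates. Their method uses whole site patterns to cluster the sites by rate, and it needs no genericity. For dependent sites, there are distance estimators for special known processes [5], and there is recent empirical work on Potts fitness landscapes [9]. We know of no earlier polynomial bound for unknown interactions and arbitrary bounded branch lengths.

The idea of choosing the correction that makes the distances most tree-like is not ours. Guindon and Gascuel [7] used it to select a gamma parameter, and Retzlaff and Stadler [11] proposed it for general monotone subadditive distortions. We prove that this choice is essentially unique, tolerates sampling error, and can be made efficiently. The proof uses the fact that reversibility makes the conversion analytic in a half-plane. Short quartets determine the conversion on small intervals, and analytic continuation fills the gaps between them.

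Section 2 defines the class of conversions, shows that some trees must be excluded, and proves that every admissible process has a conversion in the class. Section 3 gives the algorithm and its analysis. Section 4 lists open problems. Implied constants depend only on $f,g,\Lambda$ and the constant $B$ below.

# 2 Links Between Time and Observed Change

**Definition:** A *link* is a function $h$ on $[0,\infty)$ with $h(0)=0$ and $h'(t)=\int e^{-\lambda t}\,d\nu(\lambda)$, for a finite nonzero positive measure $\nu$ on $[0,\infty)$. It belongs to $\mathcal H_B$ if $1/B\le h'(0)\le B$ and $\int\lambda\,d\nu\le Bh'(0)$. We put $h^{-1}(y)=\infty$ when $y\ge\sup h$.

A link is increasing and concave, and it extends analytically to $\operatorname{Re}z>0$. The ratio $-h''(t)/h'(t)$ is the mean of $\lambda$ under the probability measure proportional to $e^{-\lambda t}d\nu$. This mean is nonincreasing in $t$, so it is at most $B$ for $h\in\mathcal H_B$. Hence, for $t,s\ge0$ and $\operatorname{Re}z\ge0$,

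$$h'(t+s)\ge e^{-Bs}h'(t),\qquad |h'(t+z)|\le h'(t),\qquad |h'(t+z)-h'(t)|\le B|z|\,h'(t).\tag{1}$$

**Definition:** A matrix $M$ is an *$(R,\xi)$-image* of $T$ under $h$ if $|M(a,b)-h(t(a,b))|\le\xi$ whenever $t(a,b)\le R$, and $M(a,b)\ge h(R)-\xi$ otherwise.

## 2.1 A Limit on What Distances Determine

The following example is in the spirit of [14]. It shows that a large number of leaves does not by itself remove the ambiguity.

**Lemma 1** *For every $n=2^j+3$ there are two trees with different topologies and edge lengths in $[1/200,11]$, and an admissible process on each, such that the expected matrices $M$ are equal.*

**Proof:** Both processes have independent two-state sites. In the first, every site flips at rate $1/2$. In the second, half of the sites flip at rate $1/2$ and half at rate $1$. Time $t$ in the second gives the same expected distance as time $\psi(t)=t+\omega(t)$ in the first, where $\omega(t)=\ln(2/(1+e^{-t}))\in[0,\ln2)$.

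Build the tree for the second process as follows. Leaves $a$ and $c$ are siblings, with pendant lengths $2$ and $3$. An edge of length $\mu$ joins their parent to a vertex $v$. Attach to $v$ a leaf $b$ at distance $1$, and at distance $10$ the root of a complete binary tree $Z$ of height $j$ with unit edges. For every leaf $z$ of $Z$, this tree has the split $ac|bz$.

Apply $\psi$ to all distances. Let $S_1,S_2,S_3$ be the resulting sums for the pairings $ac|bz$, $bc|az$ and $ab|cz$. Up to errors of at most $e^{-11}$,

$$S_2-S_1=2\mu+\omega(4+\mu)-\omega(5),\qquad S_2-S_3=\omega(4+\mu)-\omega(3+\mu).$$

The first expression is below $-0.001$ at $\mu=0.005$ and above $0.0005$ at $\mu=0.006$. Some intermediate $\mu$ therefore gives $S_1=S_2>S_3+0.02$. The new distances on $a,b,c,z$ then form a tree with split $ab|cz$, whose pendant lengths differ from the old ones by less than $\ln2$. Place a vertex of $Z$ of old height $y$ at height $\psi(2y)/2$. This realizes all the new distances, with edge lengths in the stated range. ∎

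## 2.2 Every Admissible Process Has a Link

By the spectral theorem, the expected Hamming distance is a link. This is not enough, because under strong interactions $M$ need not be close to its expectation. We show that $M$ is close to the image of a link that depends on the ancestral genome.

Let $(X_t)$ be the process, with generator $L$, semigroup $P_t$ and jump rates $q(x,y)$. We write $\mathbb E_x$ for a start at $x$ and $\mathbb E$ for a start from $\pi$. By (A1), the genomes at vertices $u,v$ have the law of $(X_0,X_{t(u,v)})$ in the stationary process. By (A2), the total jump rate is at most $\Lambda k$. Let $\|F\|$ be the largest change in a function $F$ caused by changing one site. The next facts are standard. The last is the Markov type inequality of Ball [3].

**Lemma 2** *Let $F$ be a real function of the genome.*

*(a) $\|P_tF\|\le e^{\Lambda t}\|F\|$.*

*(b) If $e^{\Lambda t}\|F\|\le\ell\le1$, then $\mathbb E_x\exp(F(X_t)-P_tF(x))\le\exp(\Lambda kt\ell^2)$.*

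*(c) $\mathbb E[F(X_0)F(X_t)]=\int e^{-\lambda t}d\mu(\lambda)$ for a positive measure $\mu$ on $[0,\infty)$, and*
$$\mathbb E(F(X_t)-F(X_0))^2\le t\,\mathbb E\sum_yq(X_0,y)(F(y)-F(X_0))^2.$$

**Proof:** For (a), couple two copies so that sites at which they agree jump together as often as possible. By (A3), new disagreements appear at rate at most $\Lambda$ times the current number. The expected number thus grows by a factor of at most $e^{\Lambda t}$.

For (b), differentiate $\mathbb E_x\exp(P_{t-s}F(X_s))$ in $s$. A jump that changes $P_{t-s}F$ by $u$ contributes its rate times $e^u-1-u$, and this factor is at most $\ell^2$ by (a). The logarithmic derivative is therefore at most $\Lambda k\ell^2$.

The first part of (c) is the spectral theorem. The two sides of the inequality equal $2\int(1-e^{-\lambda t})d\mu$ and $2t\int\lambda\,d\mu$. ∎

**Lemma 3** *Let $n$ be large, $R\ge1$, $0<\delta\le\min(1/n,e^{-\Lambda(R+1)})$ and $k\ge\delta^{-14}$. With probability $1-O(1/n)$, the matrix $M$ is an $(R,O(\sqrt\delta))$-image of $T$ under some $h\in\mathcal H_{42\Lambda^3}$ with $h'(0)=r(X_o)+O(\sqrt\delta)$.*

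**Proof:** Define the *profile* of a genome by $h_x(t)=\mathbb E_xH(x,X_t)$, and put
$$d(x,y)=\max_{t\le R+1}|h_x(t)-h_y(t)|.$$
By Lemma 2(a), $d(x,y)\le2/(\delta k)$ when $x$ and $y$ differ at one site. The function $LH(x,\cdot)$ is bounded by $\Lambda$. Changing site $j$ changes it by at most $(2\Lambda_j+\Lambda)/k$. Applying $L$ again and using (A2), we get

$$h_x'(0)=r(x),\qquad|h_x'|\le\Lambda,\qquad|h_x''|\le3\Lambda^2.\tag{2}$$

Fix a grid in $[0,R+1]$ with spacing at most $\delta/\Lambda$ and at most $\delta^{-2}$ points. Write $z=X_o$.

*All leaves have nearly the profile of $z$.* Every leaf $a$ is within distance $ng$ of $o$. For each grid point $t$, Lemma 2(c) gives $\mathbb E(h_{X_a}(t)-h_z(t))^2\le4ng\Lambda/(\delta^2k)$. By Chebyshev's inequality, all these differences are at most $\delta$, except with probability $O(\delta^6)$. In that case $d(X_a,z)\le3\delta$ for every leaf $a$.

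*The matrix follows this profile.* Put $\theta=\delta^{-2}$. For $t\le R$, Lemma 2(b) gives

$$\mathbb E_x\exp\big(\pm\theta(H(x,X_t)-h_x(t))\big)\le\exp(\delta^{-7}/k)\le e.\tag{3}$$

So a pair with $t(a,b)\le R$ has $|M(a,b)-h_{X_a}(t(a,b))|\le\delta$, except with probability $2e^{1-1/\delta}$.

For more distant pairs, consider the kernel
$$\Psi(x,y)=\exp\big(\theta\,[\,h_x(R)/2+h_y(R)/2-H(x,y)\,]\big).$$
The kernel $1-H$ is positive semidefinite, and hence so is $\Psi$. By Lemma 2(c), $\mathbb E\Psi(X_0,X_t)$ is nonincreasing in $t$. At $t=R$ it is at most $e$, by the arithmetic-geometric mean inequality, reversibility and (3). So a pair with $t(a,b)>R$ has $M(a,b)\ge(h_{X_a}(R)+h_{X_b}(R))/2-\delta$, except with probability $e^{1-1/\delta}$.

By a union bound, $M$ satisfies the inequalities of an $(R,4\delta)$-image with $h_z$ in place of $h$.

*The profile is nearly a link.* Group the genomes by the values $\lfloor h_x(t)/\delta\rfloor$ at the grid points. There are at most $\exp(\delta^{-3})$ groups, each of $d$-diameter at most $3\delta$. With probability at least $1-2/n$, the group of $z$ has $\pi$-mass at least $\delta\exp(-\delta^{-3})$ and $r(z)\ge1/\Lambda$. Fix such a $z$ and put
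$$U(x)=\exp(-\delta^{-4}d(x,z)).$$
Then $\mathbb EU^2\ge\delta\exp(-7\delta^{-3})$, while $U(x)^2\le\exp(-8\delta^{-3})$ when $d(x,z)>4\delta$. Therefore, for $t\le R+1$,

$$\left|\frac{\mathbb E[U(X_0)^2H(X_0,X_t)]}{\mathbb EU^2}-h_z(t)\right|\le5\delta.\tag{4}$$

One jump from $x$ changes $U$ by at most $4\delta^{-5}U(x)/k$. Lemma 2(c) then gives
$$\mathbb E(U(X_t)-U(X_0))^2\le16\delta^{-11}k^{-1}\,\mathbb EU^2\le\delta^2\,\mathbb EU^2.$$
Now define
$$\beta(t)=1-\frac{\mathbb E[U(X_0)U(X_t)(1-H(X_0,X_t))]}{\mathbb EU^2}.$$
By (4) and the Cauchy-Schwarz inequality, $|\beta-h_z|\le6\delta$ on $[0,R+1]$. The kernel in the numerator is positive semidefinite, so $\beta(t)=\int(1-e^{-\lambda t})d\mu$ for a probability measure $\mu$.

It remains to control the derivatives at zero. Put $\tau=\sqrt\delta$ and $h(t)=\beta(t+2\tau)-\beta(2\tau)$. By (2), $h=h_z+O(\tau)$ on $[0,R]$. By concavity, $h'(0)$ lies between the difference quotients of $\beta$ on $[\tau,2\tau]$ and $[2\tau,3\tau]$. Both are $r(z)+O(\tau)$, so $1/(2\Lambda)\le h'(0)\le2\Lambda$. Since $-\beta''$ is nonincreasing,
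$$-h''(0)\le\frac{2\beta(\tau)-\beta(0)-\beta(2\tau)}{\tau^2}\le3\Lambda^2+18\le42\Lambda^3h'(0).$$
Thus $h\in\mathcal H_{42\Lambda^3}$. ∎

# 3 A Self-Calibrating Distance Method and Its Analysis

We can now set the process aside. Fix $B\ge2$, and suppose that $M$ is an image of $T$ under an unknown link $h^\circ\in\mathcal H_{B/2}$.

A *clade* is a component of $T$ with one edge deleted, rooted at the endpoint of that edge. The *depth* of $T$ is the maximum, over clades, of the least number of edges from the root to a leaf of the clade. It is at most $\log_2n$. Let $D$ be the same quantity measured by length.

The algorithm takes a parameter $\rho$ with $\mathrm{depth}(T)\le\rho\le\log_2n$, so that $D\le g\rho$. The choice $\rho=\log_2n$ is always valid. We assume that $\rho$ exceeds a large constant, and $o(1)$ denotes a quantity that tends to zero uniformly as $\rho\to\infty$. Set

$$R=\lceil10B^2g\rho\rceil,\qquad G=\lfloor R^{1/40}\rfloor,\qquad\epsilon=\exp(-G^8),\qquad\xi=e^{-2BR}.$$

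Throughout this section, $M$ is an $(R,\xi)$-image. We also use the constants

$$\ell=64+\lceil(32g+2)/f\rceil,\qquad K=2^{\ell+3},\qquad K_1=\lceil2^{(8Kg+2)/f}\rceil.$$

**Algorithm Outline:**

1. Construct the list $\mathcal N\subset\mathcal H_B$ of Lemma 4.
2. For each $\tilde h\in\mathcal N$, form the corrected distances $\tilde t(a,b)=\tilde h^{-1}(M(a,b))$.
3. Keep $\tilde h$ if it passes two tests.
   * (i) At least $K_1n$ pairs of leaves have $\tilde t\le16gK_1+1$.
   * (ii) Whenever the six corrected distances among four leaves are at most $R/2$, the two largest of the sums $\tilde t(a,b)+\tilde t(c,d)$, $\tilde t(a,c)+\tilde t(b,d)$, $\tilde t(a,d)+\tilde t(b,c)$ differ by at most $5\epsilon$.
4. For each kept $\tilde h$, build a tree from $\tilde t$ as in Section 3.4, and multiply its lengths by $\tilde h'(0)$.
5. If all kept links give trees with the same topology, output any one of these trees. Otherwise output "undecided."

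Test (ii) is the four-point condition. Test (i) prevents a link from passing it vacuously by making all distances large. We describe the computations in exact arithmetic. Inversion by bisection to $O(R)$ bits is enough, since the estimates below have room for the rounding error.

## 3.1 A Short List of Links

The derivative of a link can be exponentially small, so we need to approximate it in relative error.

**Lemma 4** *There is a list $\mathcal N\subset\mathcal H_B$, constructible in time $e^{O(R)}$, such that every $h^\circ\in\mathcal H_{B/2}$ has an $h\in\mathcal N$ with $|h(t)-h^\circ(t)|\le\epsilon h'(t)/4$ on $[0,R]$ and $h'(0)=(h^\circ)'(0)+o(1)$.*

**Proof:** Let $\eta=\epsilon^2$, $w=(h^\circ)'$ and $\kappa=-w'/w$. Consider two families of discs with center $x$ and radius $y$:

* $x=y=2^{-j}\sqrt R$, for $j=0,1,\dots$ up to the first $j$ with $x\le\eta$;
* $x=j\sqrt R$ and $y=\sqrt R$, for $2\le j\le\lceil\sqrt R\rceil$.

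There are $O(\sqrt R)$ discs, and the intervals $[x-y/2,x+y/2]$ cover $[\eta,R]$. For each disc put
$$V=y\,(\kappa(x-y)-\kappa(x+y)),\qquad m=\lceil2V+2\ln(2/\eta)\rceil.$$
Since $\kappa$ is monotone with values in $[0,B]$, the numbers $V$ sum to at most $4B\sqrt R$.

Richter's theorem [12] says that, given a finite positive measure and $N$ integrable real functions, some positive measure with at most $N$ atoms gives these functions the same integrals. Apply it to the measure of $h^\circ$ and the functions $1$, $\lambda$ and, for each disc, $e^{-\lambda(x\pm y)}$ and $\lambda^ie^{-\lambda x}$ for $0\le i<m$. We obtain a positive sum $w_1$ of $N=O(\sqrt R\,G^8)$ exponentials.

Fix a disc. Let $u(z)=e^{\kappa(x)z}w(x+z)/w(x)$, and define $u_1$ in the same way with $w_1$ in the numerator. On $[-y,y]$, the function $\ln u$ is convex, has its minimum $0$ at $0$, and has slope at most $V/y$ in absolute value. So $1\le u\le e^V$ there. The function $u_1$ is convex and agrees with $u$ at $\pm y$, so also $u_1\le e^V$.

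We have $|u(z)|\le u(\operatorname{Re}z)$, and likewise for $u_1$. Thus $u-u_1$ is bounded by $2e^V$ on $|z|<y$, and it vanishes to order at least $m$ at $0$. By the Schwarz lemma, $|u-u_1|\le2e^V2^{-m}\le\eta$ on $|z|\le y/2$. Hence $w_1/w=1+O(\eta)$ on $[\eta,R]$. The same holds on $[0,\eta]$ by (1).

We now round. Lower every exponent above $1/\eta$ to $1/\eta$. These atoms have total weight at most $B\eta w(0)$, so the change at $t$ is at most $B\eta w(0)e^{-t/\eta}\le B\eta w(t)$. Round all exponents down to multiples of $\eta/R$. Delete the atoms of weight below $\xi$, and round the other weights down to powers of $1+\eta$. Since $w\ge e^{-BR}/B$ on $[0,R]$, the result $w_2$ still has $w_2/w=1+O(\eta)$ there. Each atom has $\exp(O(G^8))$ possible values. So there are $\exp(O(\sqrt R\,G^{16}))\le e^R$ possible functions $w_2$.

Finally, let $h(t)=\sigma\int_0^tw_2$, where $\sigma\in[1/2,2]$ is the multiple of $\xi$ that brings $h(R)$ closest to $h^\circ(R)$. Then $\sigma=1+O(\eta)$. Integrating backward from $R$ gives
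$$|h(t)-h^\circ(t)|\le O(R\xi)+O(\eta)\int_t^Rw=O(R\eta)\,h'(t)\le\epsilon h'(t)/4.$$
Rounding did not increase the first moment, so $h\in\mathcal H_B$. Let $\mathcal N$ consist of all functions of this form that lie in $\mathcal H_B$. ∎

**Lemma 5** *Let $h$ be as in Lemma 4, and let $t^*(a,b)=h^{-1}(M(a,b))$. Then $|t^*-t|\le\epsilon$ on pairs with $t\le R$, and $t^*\ge R-\epsilon$ on the others. The algorithm keeps $h$.*

**Proof:** If $t\le R$, then $|M-h(t)|\le\xi+\epsilon h'(t)/4\le\epsilon h'(t)/2$. By (1), this places $M$ between $h(t-\epsilon)$ and $h(t+\epsilon)$. The same estimate at $R$ handles the other pairs. Test (ii) follows from the four-point condition for $t$.

For test (i), list the leaves $a_1,\dots,a_n$ in the cyclic order of a planar drawing. The paths between consecutive leaves use each edge twice, so they have fewer than $4n$ edges in total. Hence $\sum_it(a_i,a_{i+j})\le4ngj$, and at least half of these $n$ terms are at most $8gj$. Taking $j=1,\dots,2K_1$ gives $K_1n$ pairs at distance at most $16gK_1$. ∎

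## 3.2 Quartets at Every Scale

To reject wrong links, we need many quartets at each scale of distance that the reconstruction will use. We choose them without looking at the pendant lengths.

Within a clade, call a vertex a *twig* if at least two of its children and grandchildren are leaves. Every internal vertex $v$ of the clade has a twig at or below it. Let $\gamma(v)$ be the distance to the nearest one. Let $\Gamma$ be the smaller of $g\rho$ and the largest value of $\gamma$ in any clade. Then $\Gamma$ does not depend on the pendant lengths, and $D\le\Gamma+2g$.

**Definition:** Put $W_0=[32g+1,\,8Kg+1]$ and $W_i=[iG/4,\,(i+1)G/4]$ for $i\ge1$. The *windows* are $W_0$ and those $W_i$, $i\ge1$, whose midpoint is at most $2\Gamma$. A *probe* for a window $[x,x']$ consists of four leaves $a,b,c,d$ with the following property, for all pendant lengths in $[f,g]$. The distances $t(a,b)$ and $t(c,d)$ are at most $x-1$, and the other four distances, the *cross distances*, lie in $[x+1,x'-1]$.

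**Lemma 6** *Every window has $R^2$ probes with pairwise disjoint sets of leaves.*

**Proof:** For $W_0$, cut the cyclic order into $\lfloor n/K\rfloor$ blocks of $K$ consecutive leaves. In at least $n/(2K)-1$ blocks, the paths between consecutive leaves have at most $8K$ edges in total. Since $n\ge2^\rho$, there are at least $R^2$ such blocks.

Split such a block into $K/2$ consecutive pairs. At least $K/4=2^{\ell+1}$ of them are joined by at most $32$ edges. Let $a,b$ be one of these pairs. At most $2^\ell$ leaves lie within $\ell$ edges of $a$, so another such pair $c,d$ has $c$ more than $\ell$ edges from $a$. The cross distances lie between $(\ell-64)f\ge32g+2$ and $8Kg$, as required.

Now take any other window, with midpoint $x$, so that $3G/8\le x\le2\Gamma$. In some clade, choose a lowest internal vertex $v$ with $\gamma(v)\ge x/2$. An internal vertex that is not a twig has two internal *successors*, defined as follows. If both of its children are internal, they are the successors. Otherwise one child is a leaf, and the two children of the other child are the successors. Passing to a successor lowers $\gamma$ by at most $2g$.

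Let $j=\lceil2\log_2R\rceil+1$, so that $j=o(G)$. We can take successors $j$ times from $v$ without meeting a twig. This gives $2^j$ vertices, none above another, with at least $R^2$ below each successor of $v$. Each has $\gamma<x/2$, by the choice of $v$. Its nearest twig is therefore at distance between $x/2$ and $x/2+2gj$ from $v$.

Match the twigs below one successor of $v$ with those below the other. From each twig, take two leaves among its children and grandchildren. These two are within $4g$ of each other. The path between matched twigs turns at $v$ or at a child of $v$, so the cross distances lie in $[x-2g,\,x+4gj+4g]$. These quartets are probes. ∎

We fix one such family of probes for each topology and choice of internal lengths.

## 3.3 Four-Point Closeness Implies Linear Closeness

For links $h,\tilde h\in\mathcal H_B$, put $\varphi=\tilde h^{-1}\circ h$. This is the distortion of time that results from using $\tilde h$ when $h$ is correct. Where $\varphi$ is finite, $\varphi'(x)=h'(x)/\tilde h'(\varphi(x))$. We will show that a kept link has a nearly linear distortion. We need an elementary form of the two-constants principle of complex analysis.

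**Lemma 7** *Let $F$ be analytic with $|F|\le1$ in the unit disc, and let $m\ge1$ be an integer. Suppose that $|F|\le(s/8m)^m$ on a subset of $[-1/2,1/2]$ of measure at least $s>0$. Then $|F(z)|\le3e^{-m\theta/6}$ for $0<\theta\le1$ and $|z|\le1-\theta$.*

**Proof:** Greedily choose $z_1,\dots,z_m$ in the subset, pairwise at least $s/2m$ apart. Put
$$b_j(z)=\frac{z-z_j}{1-z_jz},\qquad P(z)=\sum_jF(z_j)\prod_{i\ne j}\frac{b_i(z)}{b_i(z_j)}.$$
Since $|b_i(z_j)|\ge2s/5m$ for $i\ne j$, we have $|P|\le(5/16)^m\le e^{-m}$ in the disc. The function $F-P$ vanishes at every $z_j$, so $|F-P|\le2\prod_j|b_j|$ by the maximum principle. Finally,
$$1-|b_j(z)|^2=\frac{(1-|z|^2)(1-z_j^2)}{|1-z_jz|^2}\ge\frac\theta3,$$
so $|b_j(z)|\le e^{-\theta/6}$. ∎

Let $C_0$ be a large constant, to be fixed in the proof of Lemma 10.

**Definition:** The function $\varphi$ is *tame* on a window $W$ if it is finite there and $1/C_0\le\varphi'\le C_0$ on $W$. It is *flat* at $W$ if its tangent line $A$ at some $x_0\in W$ satisfies
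$$|\varphi(x)-A(x)|\le e^{-G}\quad\text{whenever } |x-x_0|\le G,\ \ x\ge1/G\ \text{ and }\ A(x)\ge1/G.$$
A probe *accepts* $\varphi$ if
$$|\varphi(t(a,c))+\varphi(t(b,d))-\varphi(t(a,d))-\varphi(t(b,c))|\le\sqrt\epsilon.\tag{5}$$

Flatness extends well beyond the window. This is what lets us pass from one window to the next.

**Lemma 8** *Let $\varphi$ be tame on a window $W$, and let $a,b,c,d$ be a probe for $W$. Let the pendant lengths of $a$ and $c$ be independent, with densities on $[f,g]$ bounded by $e^G$, and let all other lengths be fixed. If the probe accepts $\varphi$ with probability at least $9/10$, then $\varphi$ is flat at $W$.*

**Proof:** *Local analyticity.* Let $x\in W$ and $y=\varphi(x)$. Then $x\ge1$ and $y\ge h(1)/B=\Omega(1)$. Choose a constant $c_0\le1/(8B)$ below both of these lower bounds. Applying (1) at $y-c_0$ gives
$$|\tilde h'(y+z)-\tilde h'(y)|\le3Bc_0e^{Bc_0}\tilde h'(y)\le\tilde h'(y)/2\qquad(|z|\le c_0).$$
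So $\tilde h$ is injective on this disc. By Rouché's theorem, its image contains the open disc of radius $c_0\tilde h'(y)/2$ about $\tilde h(y)$. The same derivative bound holds for $h$ near $x$, and $h'(x)\le C_0\tilde h'(y)$. With $c_1=c_0/(6C_0)$, it follows that $\varphi$ extends analytically to the open disc of radius $2c_1$ about $x$, and that $|\varphi-y|\le1$ there.

*Near linearity on a short interval.* Let $u$ and $v$ be the pendant lengths of $a$ and $c$, so that $t(a,c)=t_0+u+v$ with $t_0$ fixed. Call $v$ *good* if, given $v$, the probe accepts with probability at least $2/3$. The good values have probability at least $1/2$, and hence measure at least $e^{-G}/2$.

Put $\zeta=\exp(-G^5)$. Some interval of length $\zeta$ contains good values of measure $\Omega(\zeta e^{-G})>\zeta^2$. So there are good values $v$ and $v+\Delta$ with $\zeta^2\le\Delta\le\zeta$. The values of $u$ accepted with both have measure at least $e^{-G}/3$. For these $u$, subtract the two instances of (5). The terms in $t(a,d)$ and $t(b,d)$ cancel, and those in $t(b,c)$ do not depend on $u$. Thus there is a number $J$ such that

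$$|\varphi(x+\Delta)-\varphi(x)-J|\le2\sqrt\epsilon\tag{6}$$

for a set of points $x=t_0+u+v$ in $W$ of measure at least $e^{-G}/3$ and diameter at most $g$.

Choose $x_0$ in this set so that a part of the set of measure $\Omega(e^{-G})$ lies within $c_1/2$ of $x_0$. By (6), $|J|\le3$. So
$$F(z)=\tfrac15\big(\varphi(x_0+c_1z+\Delta)-\varphi(x_0+c_1z)-J\big)$$
is analytic and bounded by $1$ in the unit disc. Apply Lemma 7 with $s=\Omega(e^{-G})$ and $m=G^6$. Its hypothesis holds because $(s/8m)^m=\exp(-O(G^7))\ge\sqrt\epsilon$. We get $|F|\le3\exp(-G^6/12)$ on $|z|\le1/2$.

Cauchy's estimates bound $F'$ and give $\varphi'''=O(1)$. Hence, for $|x-x_0|\le c_1/4$,
$$|\varphi''(x)|\le\frac{|\varphi'(x+\Delta)-\varphi'(x)|}{\Delta}+O(\Delta)=O(\zeta).$$
On this interval, $\varphi$ is therefore within $O(\zeta)$ of its tangent $A$ at $x_0$.

*Continuation.* We have only shown that $\varphi$ is analytic near the window, but the two links are analytic in a half-plane. Put
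$$x_1=\max(0,\,x_0-2G,\,A^{-1}(0)),\qquad Y(z)=h(z)-\tilde h(A(z)).$$
Then $\Omega(1)\le x_0-x_1\le2G$. The function $Y$ is analytic for $\operatorname{Re}z>x_1$, and $Y(x_0)=0$. By (1) and tameness, $|Y'|\le e^{O(G)}h'(x_0)$ in this half-plane. So, for a suitable constant $C$, the function
$$F_1(\omega)=\frac{Y(z)}{e^{CG}h'(x_0)(1+z-x_1)},\qquad z=x_1+(x_0-x_1)\frac{1+\omega}{1-\omega},$$
is bounded by $1$ in the unit disc.

On $[x_0,x_0+c_1/4]$ we have $|Y|=|\tilde h\circ\varphi-\tilde h\circ A|=O(\zeta)h'(x_0)$. Thus $|F_1|\le\zeta$ on an interval $[0,s]$ with $s=\Omega(1/G)$ and $s\le1/2$. Lemma 7 applies with $m=G^4$, because $(s/8m)^m=\exp(-O(G^4\ln G))\ge\zeta$.

Let $x$ be as in the definition of flatness. Then $\Omega(1/G)\le x-x_1\le3G$, so the corresponding $\omega$ has $1-|\omega|=\Omega(G^{-2})$. It follows that
$$|Y(x)|\le\exp(-\Omega(G^2))\,h'(x_0).$$
By (1), $\tilde h'\ge e^{-O(G)}h'(x_0)$ on $[0,A(x)+1]$. Hence $h(x)$ lies between $\tilde h(A(x)-e^{-G})$ and $\tilde h(A(x)+e^{-G})$. This is flatness. ∎

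**Definition:** The tree $T$ is *generic* (for the parameter $\rho$) if the following holds for all $h,\tilde h\in\mathcal N$ and every window $W$. If $\varphi$ is tame on $W$ and all $R^2$ probes of $W$ accept it, then $\varphi$ is flat at $W$.

**Lemma 9** *Fix any topology of depth at most $\rho$ and any internal lengths in $[f,g]$. If the pendant lengths are independent, with densities on $[f,g]$ bounded by $e^G$, then $T$ is generic with probability $1-e^{-\Omega(\rho^2)}$.*

**Proof:** Fix $h,\tilde h,W$ such that $\varphi$ is tame but not flat. These conditions do not involve the pendant lengths. By Lemma 8, each probe accepts with probability at most $9/10$. The probes have disjoint leaves, so all of them accept with probability at most $(9/10)^{R^2}$. There are only $e^{O(R)}$ triples $h,\tilde h,W$. ∎

**Lemma 10** *Let $T$ be generic, let $h$ be as in Lemma 4, and let $\tilde h$ be kept by the algorithm. There is a number $\alpha=h'(0)/\tilde h'(0)+o(1)$ such that $\varphi(x)=\alpha x+o(1)$ uniformly on $[f,2D+5g]$.*

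**Proof:** We first show that if $\varphi$ is tame and at most $R/2$ on a window, then it is flat there. Take any probe of the window. Its six corrected distances are the values $\varphi(t^*)$, and by Lemma 5 they are at most $R/2$. Since $\varphi$ is increasing, the two sums of cross distances are the two largest. By test (ii) they differ by at most $5\epsilon$. Replacing $t^*$ by $t$ adds at most $4C_0\epsilon$, so (5) holds. Every probe accepts, and genericity gives flatness.

*The first window.* Each leaf has at most $K_1$ leaves within distance $8Kg+2$, so fewer than $K_1n$ pairs are that close. By test (i), some more distant pair has $\tilde t\le16gK_1+1$. Hence $\varphi\le16gK_1+1$ on $W_0$. By (1), $\varphi'$ lies between two positive constants on $W_0$, and we take $C_0$ large enough to cover them. So $\varphi$ is flat at $W_0$, with a tangent $A_0$. Let $\alpha$ be the slope of $A_0$.

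Let $x_*$ be the least $x$ with $x\ge1/G$ and $A_0(x)\ge1/G$. Then $|\varphi-A_0|\le e^{-G}$ on $[x_*,G]$, and one of $x_*$ and $\varphi(x_*)$ is at most $2/G$. Every link in $\mathcal H_B$ lies between $\Omega(\min(t,1))$ and $Bt$. Since $h=\tilde h\circ\varphi$, both $x$ and $\varphi(x)$ are $O(1/G)$ throughout $[0,x_*+1/G]$. By (1), $\varphi'=h'(0)/\tilde h'(0)+O(1/G)$ on this interval. Comparing $\varphi$ with $A_0$ at $x_*$ and at $x_*+1/G$ gives
$$\alpha=h'(0)/\tilde h'(0)+O(1/G),\qquad A_0(0)=O(1/G).$$
In particular, $\varphi(x)=\alpha x+o(1)$ on $[f,G]$.

*The later windows.* Suppose that $\varphi$ is flat at $W_0,\dots,W_i$, with tangents $A_0,\dots,A_i$. Each $A_j$ is within $e^{-G}$ of $\varphi$ on $W_{j+1}\cup W_{j+2}\cup W_{j+3}$. So $A_j$ and $A_{j+1}$ differ by at most $2e^{-G}$ on $W_{j+2}$, and hence by $O(Re^{-G})$ on $[0,R]$. There are at most $R$ windows, and $R^2e^{-G}=o(1)$. Therefore, uniformly in $i$,

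$$\varphi(x)=\alpha x+o(1)\quad\text{on }[f,(i+4)G/4].\tag{7}$$

Suppose that $W_{i+1}$ is a window, and let $x\in W_{i+1}$. By (7), $\varphi(x)\le2B^2(2g\rho+G)\le R/2$. Also by (7), $\varphi(x+1)-\varphi(x)$ lies in $[1/(2B^2),2B^2]$, so $\varphi'$ takes a value in this range on $[x,x+1]$. By (1), $\varphi'$ varies there by a factor of at most $e^{B+2B^3}$. We require $C_0\ge2B^2e^{B+2B^3}$. Then $\varphi$ is tame on $W_{i+1}$, and hence flat at it.

By induction, (7) holds for the last window $W_i$. The midpoint of $W_{i+1}$ exceeds $2\Gamma$, so $(i+4)G/4\ge2\Gamma+G/2\ge2D+5g$. ∎

## 3.4 Building the Tree

The corrected distances are reliable only up to about $2D$, and $D$ is unknown. We therefore use the shortest quartets first, with the dyadic closure method of [4]. Its two rules, which hold in every tree, are

$$ab|cd,\ ac|de\ \Rightarrow\ ab|ce,\ ab|de,\ bc|de;\qquad\qquad ab|cd,\ ab|ce\ \Rightarrow\ ab|de.$$

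Sort the four-leaf sets of finite $\tilde t$-diameter by that diameter, and give each the split with the smallest sum. Add these splits one at a time, closing under the rules, and stop as soon as every four-leaf set has a split. If the splits are then exactly those of a binary tree, return it. In every other case the procedure fails.

To assign a length to an internal edge, choose one leaf from each of the four adjacent clades so as to minimize the $\tilde t$-diameter. If the split is $ab|cd$, use $(\tilde t(a,c)+\tilde t(b,d)-\tilde t(a,b)-\tilde t(c,d))/2$. For the pendant edge at $a$, choose $b$ and $c$ from the two adjacent clades in the same way, and use $(\tilde t(a,b)+\tilde t(a,c)-\tilde t(b,c))/2$.

The next lemma adapts the argument of [4] to leaves that are nearest by length.

**Lemma 11** *Let $\alpha\in[1/(2B^2),2B^2]$. Suppose that $\tilde t=\alpha t+o(1)$ on pairs with $t\le2D+4g$, and that $\tilde t\ge\alpha(2D+4g)-o(1)$ on the others. Then the procedure returns the topology of $T$, with lengths $\alpha t_e+o(1)$.*

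**Proof:** Represent each clade by the leaf nearest to its root, breaking ties by label. Each internal edge then has a *representative quartet*, of $t$-diameter at most $2D+3g$. These quartets come before every set of $t$-diameter above $2D+4g$. Every set of $t$-diameter at most $2D+4g$ gets its true split, because the true sum is smaller than the other two by at least $2\alpha f-o(1)$.

It therefore suffices to show that the representative quartets generate all the splits. We use induction on $n$, for any choice of representatives in which each clade with more than one leaf inherits its representative from one of its two subclades. The case $n=4$ is trivial.

Take sibling leaves $x,y$, with $x$ representing the pair. Deleting $y$ gives a smaller tree whose representative quartets are among those of $T$. By induction, we obtain all splits that do not involve $y$. The edge above the pair has a representative quartet $xy|uv$. Any other leaf $z$ satisfies $xv|uz$ or $xu|vz$, and in both cases the first rule gives $xy|uz$. The second rule then gives $xy|zz'$ for all $z,z'$. Finally, $xy|zz'$ and $xz|z'z''$ give $yz|z'z''$. This accounts for all the splits.

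The sets used for the lengths also have $t$-diameter at most $2D+4g$, by comparison with the representatives. So each length is $\alpha t_e+o(1)$. ∎

We can now state the two theorems. The first is about tree fitting and involves no model of sequences.

**Theorem 1** *Fix $f,g,B$, and let $\rho$ be sufficiently large, with $\mathrm{depth}(T)\le\rho\le\log_2n$. Let $M$ be an $(R,e^{-2BR})$-image of $T$ under any $h^\circ\in\mathcal H_{B/2}$, where $R=\lceil10B^2g\rho\rceil$. The algorithm runs in time $n^{O(1)}$ and never outputs a wrong topology. If $T$ is generic, it outputs the topology of $T$, with edge lengths $(h^\circ)'(0)\,t_e+o(1)$.*

**Proof:** The list has $e^{O(R)}=n^{O(1)}$ members, and each is processed in polynomial time. By Lemma 5, the link $h$ of Lemma 4 is kept. By Lemma 11 with $\alpha=1$, it gives the true topology. So Step 5 cannot output any other topology.

If $T$ is generic, Lemmas 5 and 10 and the monotonicity of the links show that every kept link satisfies the hypothesis of Lemma 11. Every kept link then gives the true topology, with lengths $\tilde h'(0)\alpha t_e+o(1)=(h^\circ)'(0)t_e+o(1)$. ∎

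**Theorem 2** *For all $f,g,\Lambda$ there is a constant $C$ such that the following hold for all large $n$, every tree $T$ with edge lengths in $[f,g]$, and every admissible process. Take $B=84\Lambda^3$.*

*(a) Let $k\ge n^C$ and $\rho=\log_2n$. With probability $1-O(1/n)$, the algorithm outputs either the true topology or "undecided." If $T$ is generic, then with probability $1-O(1/n)$ it outputs the true topology, with edge lengths $r(X_o)\,t_e+o(1)$.*

*(b) Suppose that the sites are independent, that is, $\pi$ is a product measure and $q_i$ depends only on site $i$. If $\max(C,\mathrm{depth}(T))\le\rho\le\log_2n$, the same conclusions hold for $k\ge e^{C\rho}\ln n$, with $\mathbb Er$ in place of $r(X_o)$.*

*In both cases, for every such topology and all internal lengths, $T$ is generic with probability $1-e^{-\Omega(\rho^2)}$ when its pendant lengths are independent with densities at most $\rho$.*

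**Proof:** For (a), we have $R=O(\log n)$. Apply Lemma 3 with $\delta=n^{-C/14}$. For large $C$, this $\delta$ meets the hypothesis of the lemma, and the error $O(\sqrt\delta)$ is below $\xi$. Theorem 1 holds for all links at once, so it does not matter that the link is random.

For (b), take $h^\circ(t)=\mathbb EH(X_0,X_t)$. By Lemma 2(c), (2) and (A4), this is a link in $\mathcal H_{B/2}$, and its derivative at zero is $\mathbb Er$. By Hoeffding's inequality, once $k\ge2\xi^{-2}\ln n$, all entries of $M$ are within $\xi$ of their means with probability $1-O(1/n)$. Apply Theorem 1.

The last statement follows from Lemma 9, since $\rho\le e^G$. ∎

**Remark.** Under the uniform and Yule-Harding distributions, almost all topologies have depth $O(\log\log n)$ [4]. For these, part (b) needs only $\mathrm{polylog}(n)$ sites. Up to the constant in the exponent, this is the bound proved in [4] for the known Cavender-Farris model.

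# 4 Conclusion

The map from time to observed change, which Farach and Kannan took from their model, can be recovered from the data. A polynomial sequence length suffices even when the sites are neither independent nor identically distributed and the process is unknown. Theorem 1 uses nothing about Hamming distance beyond the existence of a link, so it applies to any other dissimilarity that has one.

Three questions remain. First, our constants are very large, and a search through $\mathcal N$ is not a practical method. The four-point equalities are linear in the unknown correction $h^{-1}$, so a convex program might achieve the same guarantee.

Second, Lemma 1 shows that genericity cannot be removed from Theorem 1. It does not constrain algorithms that read whole site patterns. For scalar rate variation, such algorithms need no genericity [10]. We do not know whether this is true for all admissible processes.

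Third, we assume one stationary reversible process on the whole tree. If the fitness landscape changes between lineages, no single link need exist. It would be useful to know how much change of this kind can be tolerated.
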